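# A randomized switching method with sublinear global cost for systems of nonlinear equations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid of random direct search and Newton-type continuation is given for systems of $n$ nonlinear equations in $n$ unknowns. The Jacobian is assumed to be $L$-Lipschitz, with smallest singular value at least $\mu$ on the level set of the starting point $x^{(0)}$. The classical bounds on the work needed to reach the region of quadratic convergence are linear in $h=L\|F(x^{(0)})\|/\mu^2$. It is shown that, for each fixed $n\ge2$, an expected number $O(h^{1-2^{1-n}}\log^n h)$ of function evaluations is sufficient. No derivatives are used, and no bound on the condition number of the Jacobian is required. For $n=2$ the exponent $1/2$ is optimal. If nonsingularity is assumed only along the Newton path, then order $h/\log^2h$ evaluations are necessary for every $n\ge2$.

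*Keywords:* Nonlinear systems; Direct search; Continuation; Global convergence; Evaluation complexity

*AMS classification:* 65H10; 65H20; 68Q25

## 1. Introduction

We are concerned with the cost of solving
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$
when the starting point $x^{(0)}$ is remote and only values of $F$ are available. For this situation Bellavia, Gasparo and Macconi [4] proposed switching between a direct search and a damped secant iteration that renews $k$ columns of its matrix at a time. They proved global and superlinear convergence and chose $k$ to maximize the asymptotic efficiency. As they observe, this leaves the initial speed of the method out of account. That initial phase is our subject.

Let the Jacobian $J$ be $L$-Lipschitz, let $\|J(x)^{-1}\|\le1/\mu$ on the level set of $x^{(0)}$, and put
$$h=L\|F(x^{(0)})\|/\mu^2 .$$
Damped Newton and Gauss–Newton methods reach the region of quadratic convergence in $O(h)$ iterations [9, 10]. Yudin and Gasnikov [15] recently showed that this order is optimal for methods of Gauss–Newton type, using one equation whose number of unknowns grows with $h$. For the related problem of finding stationary points, gains over gradient descent are known in low dimension [5, 8, 14], while the optimality of gradient descent in larger fixed dimension is treated in [16]. We know of no bound $o(h)$ for (1) under the above assumptions, for any $n\ge3$.

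In this paper the linear bound is broken in every fixed dimension. We construct a hybrid, called the RS-Method (Randomized Switching Method), which for $n\ge2$ reaches the region of quadratic convergence with an expected number
$$O\big(h^{\alpha_n}\log^n h\big),\qquad \alpha_n=1-2^{1-n}, \tag{2}$$
of $F$-evaluations. The constant depends only on $n$. The result is correct on every run, and the expectation refers only to the random choices of the method.

In this hybrid the direct search serves to accelerate the Newton-type scheme. Continuation is slow only where the Jacobian is small. If it is small along many of the rays that lead from $F(x)$ towards the origin, then the points better than $x$ fill a large volume, and a random search finds one. Where some singular values are large, the corresponding directions can be eliminated, and the method calls itself on a smaller system.

We also give two lower bounds, which hold even if derivatives are available. The first shows that the exponent in (2) is optimal for $n=2$. The second shows that no exponent below one is possible if $J$ is known to be nonsingular only along the Newton path. For $n\ge3$ we do not determine the optimal exponent: we show that it lies between $1/2$ and $\alpha_n$.

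Several ingredients are classical: warm starts by sampling [2, 14], pseudo-arclength continuation [3], and Lyapunov–Schmidt elimination (see [11] for a numerical use). The averaging over rays is a length–area argument [13]. Averages over homotopy paths were used for random polynomial systems in [12]. The lower bounds adapt ideas of [1, 5, 7].

## 2. The RS-Method

Norms are Euclidean or spectral, and $B(a,R)$ is a closed ball. Singular values are listed in **increasing** order, $\sigma_1\le\sigma_2\le\cdots$, with $\sigma_0=0$. We put $\alpha_0=0$, $\alpha_k=1-2^{1-k}$ for $k\ge1$, and $\eta=10^{-3}$.

Replacing $F(x)$ by $(L/\mu^2)F(\mu x/L)$ gives $L=\mu=1$ and $\|F(x^{(0)})\|=h$. Since the method is recursive, we describe it for a map $f$ in $d\ge2$ variables with 1-Lipschitz derivative. Its task is to find a point with $\|f\|\le\eta$.

The maps that arise in the recursion are not known exactly. We therefore work with *$\delta$-values*, that is, vectors $\tilde f(x)$ with $\|\tilde f(x)-f(x)\|\le\delta$. The errors may depend arbitrarily on the past of the computation. Forward differences at $z$ with increment $2\sqrt\delta$ give a matrix $H$ with error at most $2\sqrt{d\delta}$. We always take $\delta\le\eta/20$, and so small that
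$$\|H-f'(z)\|\le10^{-2}. \tag{3}$$

We first describe the building blocks.

**The corrector.** Given a map $g(u,w)$, a matrix $S$ with $\|S^{-1}\|\le1/\Lambda$ and a vector $u$, start from $w=0$ and repeat
$$w\leftarrow w-S^{-1}\tilde g(u,w) \tag{4}$$
$\lceil\log(2+\Lambda^2/\delta)\rceil$ times. Whenever $\Lambda$ is given, we write $\rho=\Lambda/30$.

**The $k$-step.** This step starts from a point $z$ and solves $f=y$ approximately. It requires $0\le k<d$ and $\sigma_k(H)\le\Lambda\le\sigma_{k+1}(H)$.

Take $z$ as origin and the singular vectors of $H$ as axes. Then $H=\operatorname{diag}(H_1,S)$, where $H_1$ contains the $k$ smallest singular values. Accordingly, write points as $(u,w)$ and write $f-y=(f_1,g)$. The equation $g=0$ defines $w=\varphi(u)$ and leaves the $k$ equations
$$\psi(u):=f_1(u,\varphi(u))=0 .$$
An approximate value of $\psi$ is obtained by running (4) and evaluating $f_1$. The reduced system is solved as follows.

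- If $k=0$, there is nothing to solve.
- If $k=1$, bisection on $[-\rho,\rho]$ is used until a computed value has modulus at most $\eta/4$.
- If $k\ge2$, the RS-Method is applied to $u\mapsto2\psi(u/2)$, starting from $0$.

A last run of (4) supplies $w$. The matrix $S$ stays fixed during the whole step.

**The arc step.** This step follows the preimage of a ray $y(t)=y(0)+te$, where $\|e\|=1$. It starts from a pair $(z,t)$ with $f(z)$ close to $y(t)$.

Let $P$ be the orthogonal projection onto $e^\perp$, and let $\tau_1\le\dots\le\tau_{d-1}$ be the singular values of $PH:\mathbb R^d\to e^\perp$. Take $z$ as origin, $u$ along $\ker PH$, and $w$ orthogonal to it, so that $PH=(0,S)$. Put $\Lambda=\tau_1$ and $g=P(f-y(0))$. Running (4) with $u=\pm\rho/2$ gives two points $z_\pm$, and we set $t_\pm=e^{\mathrm T}(\tilde f(z_\pm)-y(0))$. The result $(z^+,t^+)$ is the pair with the larger parameter.

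The method has three parameters $\delta$, $c$ and $r_0$, which depend only on $d$ and are fixed in Section 3. One iteration reads as follows.

```
0. Given x and its computed value y(0), with r = ‖y(0)‖ > r₀
   Set M = r^(2^(1−d)), T₀ = M, and T_k = M^(2^(k−1)) for k = 1,…,d−1
1. (Direct search) For s = M, 2M, 4M, … while s ≤ r do
      Draw s/M independent points ξ uniformly from B(x, s/c)
      If one of them has computed residual ≤ r − s/8, then
         Accept it, together with its computed value, and go to step 4
      endif
2. Draw e uniformly from the unit vectors with −eᵀy(0) ≥ 7r/8
   Set y(t) = y(0) + te, z = x, t = 0
3. (Continuation) While t < r/4 do
      Compute H at z
      If σ_(k+1)(H) ≥ T_k for some k in {0,…,d−1}, then
         Take the least such k and set Λ = T_k, t = t + cΛ/2
         Replace z by the result of a k-step with target y(t)
      else
         Replace (z,t) by the result of an arc step
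      endif
   After the loop, accept z and compute its value
4. End of iteration
```

Once $r\le r_0$, the method takes damped Newton steps
$$x^+=x-\lambda H^{-1}\tilde f(x),\qquad \lambda=\min\{1,\,1/(2\|\tilde f(x)\|)\}, \tag{5}$$
until $\|\tilde f(x)\|\le\eta/2$.

## 3. Convergence results

The main result will be stated under the following assumptions.

(i) $F$ is continuously differentiable, and $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(ii) $\sigma_1(J(x))\ge\mu>0$ on $\Omega=\{x:\|F(x)\|\le\|F(x^{(0)})\|\}$.

Cost is measured in function values. In this section $C$ denotes constants that depend only on the dimension, unless stated otherwise.

We begin with (5). Suppose that $\sigma_1(f'(x))\ge1$, and put $\ell=\min\{\|\tilde f(x)\|,1/2\}\ge\eta/2$. By (3) the step has length at most $\ell/0.99$. Taylor's formula then gives
$$\|f(x^+)\|\le\|f(x)\|+2\delta-\ell+\frac{0.01\,\ell}{0.99}+\frac{\ell^2}{2(0.99)^2}\le\|f(x)\|-\frac\ell2 . \tag{6}$$

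**Lemma 3.1.** *Let $g$ have a 1-Lipschitz derivative on $B(0,2\rho)$, and suppose that*
$$\|S^{-1}\|\le1/\Lambda,\quad \|g'(0)-(0,S)\|\le\rho,\quad \|g(0)\|\le\Lambda\rho/2,\quad \delta\le\Lambda\rho/10 .$$
*Then the zeros of $g$ in the cylinder $\{\|u\|\le\rho,\ \|w\|\le\rho\}$ form the graph $X(u)=(u,\varphi(u))$, $\|u\|\le\rho$, of a $C^1$ map with $\|\varphi'\|\le1/9$. On the cylinder,*
$$\|w-\varphi(u)\|\le\frac{10}{9\Lambda}\|g(u,w)\|. \tag{7}$$
*For $\|u\|\le\rho$, all iterates of (4) satisfy $\|w\|\le4\rho/5$, and the last one satisfies $\|g(u,w)\|\le2\delta$.*

**Proof.** On $B(0,2\rho)$ we have $\|g'-(0,S)\|\le3\rho=\Lambda/10$. Hence $\|g(u,w)-Sw\|\le0.7\Lambda\rho$ on the cylinder. So $w\mapsto w-S^{-1}g(u,w)$ is a contraction from $B(0,\rho)$ into $B(0,0.7\rho)$, and the errors in (4) add at most $0.1\rho$.

Let $\varphi(u)$ be the fixed point. Every average $A$ of $\partial_wg$ over a segment satisfies $\|A-S\|\le\Lambda/10$, and therefore $\|A^{-1}\|\le10/(9\Lambda)$. This gives (7). With the implicit function theorem it also gives the assertions on $\varphi$.

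One step of (4) replaces the residual $g$ by $(I-AS^{-1})g-AS^{-1}(\tilde g-g)$ for such an average $A$. The norm of this vector is at most $0.1\|g\|+1.1\delta$. Since $\|g(u,0)\|\le\Lambda^2$, the last assertion follows. □

The next lemma and Theorem 3.4 are proved by a joint induction. For $k\ge2$ the lemma uses the theorem in dimension $k$. The theorem in dimension $d$ uses the lemma only for $k<d$.

**Lemma 3.2.** *For each $k\ge0$ there are positive constants $c_k\le1/120$, $\delta_k$, $\Lambda_k$ and $C$, depending only on $k$, with the following property. Let $d>k$, $\delta\le\delta_k$ and $\Lambda\ge\Lambda_k$, and let $f'$ be 1-Lipschitz on $B(z,2\rho)$. Suppose that (3) holds and that*
$$\sigma_k(H)\le\Lambda\le\sigma_{k+1}(H),\qquad\|f(z)-y\|\le c_k\Lambda .$$
*Suppose also that $\sigma_1(f')\ge1$ at all points of $B(z,2\rho)$ where $\|f-y\|\le\Lambda^2/2$. Then the $k$-step stays in $B(z,2\rho)$ and returns $z^+$ with $\|f(z^+)-y\|\le\eta$. Its expected cost is at most $C\Lambda^{\alpha_k}\log^{k+1}\Lambda$.*

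**Proof.** For $\Lambda_k\ge30$ Lemma 3.1 applies. This settles the case $k=0$, so let $k\ge1$.

Write $f'$ in blocks $J_{ij}$. Since $\|f'-H\|\le\Lambda/10$ on the ball,
$$\|J_{11}\|\le1.1\Lambda,\qquad\|J_{12}\|\le\Lambda/10,\qquad\|J_{22}^{-1}\|\le10/(9\Lambda).$$
Thus $\|\psi'\|=\|J_{11}+J_{12}\varphi'\|\le2\Lambda$, and (7) gives $\|\psi(0)\|\le2c_k\Lambda$. It follows that $\|\psi\|\le\Lambda^2/2$ on $B(0,\rho)$.

Now $f(X(u))-y=(\psi(u),0)$, so $\sigma_1(f')\ge1$ on the graph. Differentiating this identity, we obtain
$$\|\psi'(u)v\|=\|f'(X(u))X'(u)v\|\ge\|X'(u)v\|\ge\|v\| .$$
Hence $\sigma_1(\psi')\ge1$ on all of $B(0,\rho)$.

Put $Y(u)=(I,-J_{12}J_{22}^{-1})$, evaluated at $X(u)$. Then $Y(u)f'(X(u))=(\psi'(u),0)$, and therefore
$$\psi'(u)-\psi'(v)=Y(u)\,[f'(X(u))-f'(X(v))]\,X'(v).$$
Both $\|Y\|$ and $\|X'\|$ are at most $(82/81)^{1/2}$. So $\psi'$ is 2-Lipschitz.

By (7) and the bound on $J_{12}$, the corrector yields $2\delta$-values of $\psi$, each at cost $O(\log\Lambda)$.

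If $k=1$, then $\psi$ changes sign on $[-\rho,\rho]$, because $|\psi(0)|\le\rho/2$. Computed values of modulus greater than $\eta/4$ have the correct sign. Since $|\psi'|\le2\Lambda$, bisection stops after $O(\log\Lambda)$ values, at a point with $|\psi|\le\eta/2$.

If $k\ge2$, the map $2\psi(\cdot/2)$ has a 1-Lipschitz derivative on $B(0,2\rho)$, and $4\delta$-values of it are available. Theorem 3.4 applies to it with $R=4c_k\Lambda$, provided that $c_k\le1/(60D_k)$, $\Lambda_k\ge1/c_k$, and $\delta_k$ is small enough. It gives a point with $\|\psi\|\le\eta/2$ from an expected number $O(\Lambda^{\alpha_k}\log^k\Lambda)$ of values of $\psi$.

In both cases the last correction gives $\|f(z^+)-y\|\le\eta/2+3\delta\le\eta$. □

The essential property of an arc step is the lower bound (8) below, in which $\tau_1$ does not appear.

**Lemma 3.3.** *Consider an arc step from $(z,t)$ with $\|f(z)-y(t)\|\le\eta$. Suppose that (3) holds, and that $f'$ is 1-Lipschitz with $\sigma_1(f')\ge1$ on $B(z,2\rho)$. Then the step stays in this ball, and*
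$$\|f(z^+)-y(t^+)\|\le\eta,\qquad t^+-t\ge\rho/4\ge1/125 .$$
*Moreover, there is a curve $\xi:[t,t^+]\to B(z,2\rho)$ with $f(\xi(t'))=y(t')$ and $\|\xi(t')-z\|\le\eta+t'-t$, such that*
$$\int_t^{t^+}\frac{dt'}{|\det f'(\xi(t'))|}\ge\frac{1}{120\cdot2^{d-1}\,\tau_2\cdots\tau_{d-1}} . \tag{8}$$
*For $d=2$ the product $\tau_2\cdots\tau_{d-1}$ is $1$.*

**Proof.** By the interlacing of singular values,
$$\sigma_i(H)\le\tau_i\le\sigma_{i+1}(H). \tag{9}$$
So $\Lambda\ge0.99$ and $\rho\ge0.033>8\eta$, and Lemma 3.1 applies.

On the graph we have $f(X(u))=y(\theta(u))$ for a scalar function $\theta$. Since $|\theta'|=\|f'(X)X'\|\ge\|X'\|\ge1$, this function is strictly monotone, and its variation dominates arc length. By construction, $\|f(z_\pm)-y(t_\pm)\|\le3\delta\le\eta$.

If $\sigma_1(f')\ge1$ on a ball $B(p,\eta)$, then the image of this ball contains $B(f(p),\eta)$. This is seen by integrating $\dot p=f'(p)^{-1}v$ for unit vectors $v$. Hence there are exact preimages of $y(t)$ and $y(t_\pm)$ within $\eta$ of $z$ and $z_\pm$, respectively. They lie in the cylinder and are zeros of $g$. So they lie on the graph, at parameters within $\eta$ of $0$ and $\pm\rho/2$.

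By monotonicity, $t$ lies between $t_-$ and $t_+$. The arc of the graph that corresponds to $[t,t^+]$ has length at least $\rho/2-2\eta\ge\rho/4$. Parametrized by $\theta$, this arc is the curve $\xi$, and it remains only to prove (8).

Let $v$ be the unit tangent of the arc, and $ds$ its element of length. Then $f'v$ is parallel to $e$, so $f'$ is block triangular with respect to the splittings $\mathbb Rv\oplus v^\perp$ and $\mathbb Re\oplus e^\perp$. Consequently
$$|\det f'|=\|f'v\|\prod_{i=1}^{d-1}\sigma_i(Pf'),\qquad dt'=\|f'v\|\,ds .$$
Also $\sigma_i(Pf')\le\tau_i+\Lambda/10\le2\tau_i$. The integral in (8) is therefore at least $(\rho/4)/(2^{d-1}\tau_1\cdots\tau_{d-1})$, and $\rho=\tau_1/30$. □

We can now show that the direct search is likely to succeed whenever the continuation would be expensive.

**Theorem 3.4.** *For each $d\ge2$ there are parameters $\delta,c,r_0$ and constants $D_d,C$, depending only on $d$, with the following property. Let $R\ge1$, and let $f:B(a,D_dR)\subset\mathbb R^d\to\mathbb R^d$ have a 1-Lipschitz derivative. Suppose that*
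$$\|f(a)\|\le R,\qquad \sigma_1(f'(x))\ge1\quad\text{whenever }\|f(x)\|\le2R .$$
*Then the RS-Method, started at $a$ and using $\delta$-values, stays in $B(a,D_dR)$ and stops at a point with $\|f\|\le\eta$. Its expected cost is at most $CR^{\alpha_d}\log^d(2R)$.*

**Proof.** Take $c=\min_{k<d}c_k$ and $\delta\le\min_{k<d}\delta_k$. Take $r_0$ so large that $r>r_0$ implies $M\ge2/c$ and $M\ge\max_{k<d}\Lambda_k$. Put $K=1/c$.

We study one iteration, conditionally on the past. We assume for now that $r\le R+\delta$ and that $B(x,Kr)$ lies in the domain of $f$. Let $\Delta$ be the decrease of the computed residual in this iteration. The thresholds satisfy
$$M=T_0\le\dots\le T_{d-1}=\sqrt r,\qquad T_k^{\alpha_k}=T_k/M,\qquad T_2\cdots T_{d-1}=r/M^2 . \tag{10}$$
For every admissible $e$ we have $\|y(t)\|^2\le r^2-\frac74rt+t^2$. Hence
$$\|y(t)\|\le r-t/2\qquad(0\le t\le r). \tag{11}$$

*(a) The method is well defined.* We claim that throughout step 3
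$$\|f(z)-y(t)\|\le\eta,\qquad\|z-x\|\le(K-1)t,\qquad 0\le t\le r/2 . \tag{12}$$
This holds initially. Suppose that it holds with $t<r/4$.

In a $k$-step, the minimality of $k$ gives $\sigma_k(H)\le\Lambda$. The new target is within $c\Lambda/2+\eta\le c\Lambda$ of $f(z)$. By (10) and (11), all vectors within $\Lambda^2/2$ of the target have norm at most $3r/2\le2R$. So Lemma 3.2 applies. The point $z$ moves by at most $\Lambda/15$, while $t$ grows by $c\Lambda/2\le r/4$.

In an arc step we have $\Lambda\le\|H\|<\sqrt r$. Hence $\|f-f(z)\|\le r/13$ on $B(z,2\rho)$, so that $\|f\|\le2R$ there and Lemma 3.3 applies. The point $z$ moves by at most $2\rho$. The parameter $t$ grows by at least $\rho/4$ and at most $r/13+2\eta\le r/4$. This proves (12).

Step 3 therefore ends after finitely many steps. By (11) and (12) it gives $\Delta\ge r/10$, whereas a success in step 1 gives $\Delta\ge s/8$. In either case $\Delta\ge1$, the iterate moves by at most $10K\Delta$, and all evaluations are made in $B(x,Kr)$.

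By induction, the computed residuals stay below $R+\delta$ and the iterates stay within $10K(R+\delta)$ of $a$. By (6), the final Newton steps have cost $O(1)$ and total length at most $6R$. So $D_d=30K$ justifies our provisional assumptions, and the method stops on every run with $\|f\|\le\eta$.

*(b) The direct search.* For each scale $s$ of step 1, let $E_s$ be the set of points $y(0)+te$ with $s/2\le t\le s$ and $e$ admissible. Put
$$p_s=\frac{\operatorname{vol}\{\xi\in B(x,Ks):f(\xi)\in E_s\}}{\operatorname{vol}B(x,Ks)},\qquad Z=\sum_s\frac sM\,p_s .$$
By (11), a sample at scale $s$ with $f(\xi)\in E_s$ has computed residual at most $r-s/4+\delta$, so it passes the test. The probability $q$ that step 1 fails therefore satisfies
$$q\le\prod_s(1-p_s)^{s/M}\le \exp(-Z). \tag{13}$$
Step 1 costs at most $2s/M$ if it succeeds at scale $s$, and at most $2r/M$ if it fails. In both cases its cost is at most $20\Delta/M$.

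*(c) The $k$-steps.* By Lemma 3.2 and (10), the conditional expected cost of a $k$-step, including the computation of $H$, is at most $C(\Lambda/M)\log^dr$. The step advances $t$ by $c\Lambda/2$. So the $k$-steps of one continuation have total expected cost at most $C(r/M)\log^dr$.

*(d) The arc steps.* Each arc step costs $O(\log r)$, and at most $CM$ of them start at a parameter $t<M/2$. Let $N'$ be the number of the others. For $y\in E_s$ define
$$\nu_s(y)=\sum_{\xi\in B(x,Ks),\ f(\xi)=y}\frac1{|\det f'(\xi)|}.$$

Consider one of these $N'$ steps and its curve $\xi$. Each parameter $t'$ on it lies in $[M/2,r/2]$, and hence in $[s/2,s]$ for some scale $s$. By (12) and Lemma 3.3, $\|\xi(t')-x\|\le Kt'\le Ks$. Since an arc step was chosen, (9) gives $\tau_i<T_i$ for all $i$. By (10), the integral in (8) is thus at least $M^2/(Cr)$. The parameter intervals of different steps do not overlap, so
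$$N'\le\frac{Cr}{M^2}\sum_s\int_{s/2}^s\nu_s(y(0)+te)\,dt . \tag{14}$$
This holds whatever the errors and the outcomes of the recursive calls may be.

The derivative $f'$ is invertible on $f^{-1}(E_s)$. The change of variables formula with multiplicities [6, Section 3.3] therefore gives
$$\int_{E_s}\nu_s(y)\,dy=p_s\operatorname{vol}B(x,Ks)\le Cs^dp_s .$$
Passing to polar coordinates about $y(0)$, we see that the mean over $e$ of the integral in (14) is at most $Cs^{1-d}\cdot s^dp_s$. The direction $e$ is drawn independently of step 1. Hence
$$\mathbb E[N'\mid\text{step 1 fails}]\le\frac{Cr}{M^2}\sum_ssp_s=\frac{Cr}{M}Z .$$

*(e) The total cost.* Since $M\le r/M$, parts (b)–(d) bound the expected cost of the iteration by
$$\frac CM\Big(\mathbb E\Delta+qr\log^dr+qZr\log r\Big).$$
By (a), $qr\le10\,\mathbb E\Delta$ and $\mathbb E\Delta\ge1$. If $q>0$, then (13) gives
$$qZr\le qr\log\frac1q=qr\log r+qr\log\frac1{qr}\le qr\log r+1 .$$
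As $d\ge2$, the expected cost of the iteration is at most $C(\log^dr)\,\mathbb E\Delta/M$.

Finally $M=r^{1-\alpha_d}$, so by concavity
$$\alpha_d\,\Delta/M\le r^{\alpha_d}-(r-\Delta)^{\alpha_d}.$$
The right-hand sides telescope over the iterations. Taking expectations completes the proof. □

It remains to pass to problem (1), where the starting point may lie on the boundary of the set in which nonsingularity is assumed.

**Theorem 3.5.** *Let $n\ge2$, let (i) and (ii) hold with known $L$ and $\mu$, and let $h\ge2$ and $0<\varepsilon\le1/2$. There is a randomized method, using only values of $F$, that on every run returns a point with $\|F(x)\|\le\varepsilon\mu^2/L$. Its expected number of $F$-evaluations is at most*
$$C\,h^{1-2^{1-n}}\log^nh+(n+1)\lceil\log_2\log_2(1/\varepsilon)\rceil,$$
*where $C$ depends only on $n$.*

**Proof.** Scale so that $L=\mu=1$, and call $m=h-\|F(x)\|$ the margin of the current point. By (6), at most four steps (5) give $m\ge1$.

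While $m<h/2$, put $b=(1-m/\|F(x)\|)F(x)$ and apply Theorem 3.4 to $f=F-b$ with $a=x$ and $R=m$. This is allowed because $\|b\|=h-2m$, so that $\|f\|\le2R$ implies $\|F\|\le h$. The new margin is at least $2m-\eta\ge3m/2$.

When $m\ge h/2$, apply Theorem 3.4 to $f=F$ with $R=h/2$. The earlier radii grow geometrically and $\alpha_n\ge1/2$. So the expected cost of all these calls is $O(h^{\alpha_n}\log^nh)$.

The residual $r=\|F(x)\|$ is now at most $\eta$. Forward differences with increment $r/\sqrt n$ give $\|H-J(x)\|\le r/2$. The full Newton step has length at most $2r$ and leaves a residual of at most $3r^2$. After $j$ such steps, each of cost $n+1$, the residual is at most $2^{-2^j}$. □

## 4. Implementation

The gain in (2) shrinks quickly as $n$ grows, and the constants of Section 3 are large. However, when only a few singular values of $J$ are small, their number $k$ takes the place of $n$ in the recursion. In that case $k$-steps alone can be used. As in the partial updating of [4], only $k$ directions are then explored between two complete difference Jacobians.

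**Theorem 4.1.** *Let (i) and (ii) hold, and suppose that $\sigma_{k+1}(J(x))\ge\Gamma\mu$ on $\Omega$, where $1\le k<n$ and $2\le\Gamma\le\sqrt h$. Let $L,\mu,\Gamma$ and $k$ be known. Then a point with $\|F(x)\|\le\eta\mu^2/L$ can be found with an expected number of $F$-evaluations at most*
$$C\,\frac h\Gamma\Big(n+\Gamma^{\alpha_k}\log^{k+1}\Gamma\Big),$$
*where $C$ depends only on $k$.*

**Proof.** Scale so that $L=\mu=1$. Since values of $F$ are exact, differences with increment $10^{-2}/\sqrt n$ give (3) at cost $n+1$. Let $c=\min_{j\le k}c_j$ and $\bar\Lambda=\max\{2/c,\Lambda_0,\dots,\Lambda_k\}$.

If $\Gamma<2\bar\Lambda$, the steps (5) already give the stated bound. Otherwise $h\ge4\bar\Lambda^2$, and $O(1)$ such steps give a margin $m\ge\bar\Lambda^2$.

From then on, put $\Lambda=\min\{\Gamma/2,\sqrt m\}$ at the current point $x$. The number $j$ of singular values of $H$ below $\Lambda$ is at most $k$. Let $y$ be the point of the segment from $F(x)$ to $0$ at distance $\min\{c\Lambda,\|F(x)\|\}$ from $F(x)$. Take a $j$-step with target $y$. Lemma 3.2 applies because $\|y\|+\Lambda^2/2\le h$.

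If $y=0$, we are done. Otherwise the margin grows by at least $c\Lambda/2$. So $O(\Gamma)$ steps bring $\sqrt m$ up to $\Gamma/2$, and $O(h/\Gamma)$ further steps finish the computation. Since $\Gamma\le h/\Gamma$, the bound follows from Lemma 3.2. □

Knowledge of $L$ and $\mu$ in Theorem 3.5 can be dispensed with if a tolerance for $\|F\|$ is prescribed. For each pair of integers $i,j$, run a copy of the method with $(L,\mu)=(2^i,2^j)$. Give it a share of the evaluations proportional to $(1+i^2)^{-1}(1+j^2)^{-1}$, and discard it if it breaks down. Stop as soon as some copy meets the tolerance. One copy has valid constants within a factor of two of the true ones. So the bound grows by a factor $O((1+\log^2L)(1+\log^2\mu))$.

## 5. Some lower bounds

In this section we give two families of problems that are hard for all methods. A method may be randomized, and an evaluation may return $F$ together with all its derivatives. The output point is counted as an evaluation. The problems are described for $n=2$. For $n>2$ one appends the components $F_i(x)=x_i$, $i\ge3$, which changes nothing in the arguments. Constants in this section are absolute.

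Both families hide a narrow valley along a random curve. Unpredictable paths were used for this purpose in [5]. Our curve is a multiscale sum of the kind studied in [7], and the resampling argument follows [1].

Let $N=2^l\ge8$. To each dyadic interval $I\subset[0,N]$ of length at least one, attach an independent variable $\beta_I$, uniform on $[-1,1]$. Fix a smooth probability density $\chi$ supported in $[0,1]$, and put
$$\gamma_0(t)=\frac1{l+1}\sum_I\beta_I\,|I\cap(-\infty,t]|,\qquad\gamma=\gamma_0*\chi .$$
Then $\gamma(0)=0$, $|\gamma'|\le1$ and $|\gamma''|\le C$. We consider maps of the form
$$F_\gamma(x)=\Phi(x_1,v),\qquad v=x_2-\gamma(x_1), \tag{15}$$
where $\Phi$ is a fixed smooth map that depends only on $x_1$ on the set $|v|\ge4$. The starting point is $x^{(0)}=0$.

**Lemma 5.1.** *For any method applied to $F_\gamma$, the probability that one of its first $Q$ evaluation points has $x_1\ge N/4$ and $|v|\le4$ is at most $CQ\log^2N/N$.*

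**Proof.** We may fix the random choices of the method. Choose $\tau$ uniformly in $\{0,\dots,N/4-1\}$. Let $\hat\gamma$ be obtained by drawing anew all $\beta_I$ with $I\subset[\tau,N]$. Then $\hat\gamma=\gamma$ on $(-\infty,\tau]$, and $(\gamma,\hat\gamma,\tau)$ has the same law as $(\hat\gamma,\gamma,\tau)$. Put
$$V(\gamma)=\{x:\ x_1>\tau,\ |x_2-\gamma(x_1)|\le4\}.$$
Outside $V(\gamma)\cup V(\hat\gamma)$, the two maps agree together with all their derivatives. So the two runs coincide up to and including their first point in this union.

In the event of the lemma, such a point occurs among the first $Q$. Hence, within $Q$ evaluations, the run on $F_\gamma$ visits $V(\hat\gamma)$ or the run on $F_{\hat\gamma}$ visits $V(\gamma)$. By symmetry, it is enough to bound the probability of the first alternative.

Condition on the original variables $\beta_I$. This fixes the $Q$ points of the run on $F_\gamma$. Let $x$ be one of them, and put $t=\min\{x_1,N\}$. If $t-\tau\ge5$, then $[\tau,t-1]$ contains one of our dyadic intervals $I$ with $|I|\ge(t-\tau)/5$. Its new variable contributes to $\hat\gamma(x_1)$ an independent term that is uniform on an interval of length $2|I|/(l+1)$. Therefore, for all $\tau<t$,
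$$\mathbb P\big(x\in V(\hat\gamma)\mid\tau\big)\le\min\{1,\ 20(l+1)/(t-\tau)\}.$$
For $\tau\ge t$ this probability is zero. The average over $\tau$ is $O(\log^2N/N)$, and we sum over the $Q$ points. □

**Problem 1.** Fix smooth functions $\zeta$, $b$ and $\omega$, bounded together with their derivatives, as follows:

- $\zeta(v)=1$ for $|v|\le2$, and $\zeta(v)=0$ for $|v|\ge3$;
- $b(v)=v$ for $|v|\le3$, and $b(v)=0$ for $|v|\ge4$;
- $\omega$ is nonincreasing, and $\omega(s)=1-2s$ on $[-1,2]$.

In (15) take
$$\Phi(x_1,v)=\big(\zeta(v)\,\omega(x_1/N)+2(1-\zeta(v)),\ b(v)\big).$$

**Theorem 5.2.** *Let $n\ge2$, and let $L$, $\mu$ and $\|F(x^{(0)})\|$ be prescribed, with $h$ sufficiently large. Suppose that, for every smooth $F$ with these data satisfying (i) and (ii), a method finds a point with $\|F(x)\|\le\|F(x^{(0)})\|/2$ within $Q$ evaluations, with probability at least $1/2$. Then*
$$Q\ge\frac{\sqrt h}{C\log^2h}.$$

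**Proof.** In Problem 1 we have $\|F(0)\|=1$, and (i) holds with an absolute constant $L_0$. If $1<|v|\le3$, the second component has modulus greater than one. If $|v|\ge3$, the first component equals $2$. So on $\Omega$ we have $|v|\le1$, $0\le x_1\le N$ and $F=(1-2x_1/N,\,v)$. There
$$J^{-1}=\begin{pmatrix}-N/2&0\\-N\gamma'/2&1\end{pmatrix},\qquad\|J^{-1}\|\le N .$$
Thus (ii) holds with $\mu=1/N$.

Take the largest power of two $N$ with $L_0N^2\le h$, and rescale $x$ and $F$ to the prescribed data. In the original coordinates, halving the residual requires $x_1\ge N/4$ and $|v|\le1/2$. Lemma 5.1 now gives $Q\ge N/(C\log^2N)$. □

By Markov's inequality, the same bound holds for the expected cost of methods that always succeed. Together with Theorem 3.5, this shows that for $n=2$ the optimal cost of the global phase is $\sqrt h$ up to logarithmic factors.

The Newton path is the curve $x(\lambda)$, $0\le\lambda\le1$, that starts at $x^{(0)}$ and satisfies $F(x(\lambda))=(1-\lambda)F(x^{(0)})$. Ordinary continuation needs nonsingularity only along this curve. The second family shows that this weaker assumption allows no polynomial gain.

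**Problem 2.** Fix a smooth function $\hat b$ with $\hat b(v)=v$ for $|v|\le1$ and $\hat b(v)=1$ for $|v|\ge4$. In (15) take
$$\Phi(x_1,v)=\big(N/2-x_1,\ \hat b(v)\big).$$

**Theorem 5.3.** *Let $n\ge2$, and let the data be prescribed as in Theorem 5.2. Replace (ii) by the assumption that the Newton path exists and that $\sigma_1(J)\ge\mu$ on it. Suppose that, for every such smooth $F$, a method finds a point with $\|F(x)\|\le\mu^2/L$ within $Q$ evaluations, with probability at least $1/2$. Then*
$$Q\ge\frac{h}{C\log^2h}.$$

**Proof.** In Problem 2 we have $\|F(0)\|=N/2$, and (i) holds with an absolute constant $L_0\ge1$. The Newton path is the graph of $\gamma$ over $[0,N/2]$, and $\|J^{-1}\|\le2$ on it.

Take the largest power of two $N$ with $2L_0N\le h$, and put $\mu=1/2$ and $L=h/(2N)\ge L_0$. After rescaling, these are the prescribed data. In the original coordinates, a residual of at most $\mu^2/L\le1/4$ requires $|v|\le4$ and $x_1\ge N/4$. So Lemma 5.1 applies. □

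In conclusion, nonsingularity on the whole level set makes problem (1) polynomially cheaper than nonsingularity along the Newton path, in every fixed dimension $n\ge2$. We leave open the optimal exponent for $n\ge3$, and whether a deterministic method can achieve an exponent below one in every dimension.
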